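\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[Products from the $\beta$-Laguerre ensemble]{A short proof of the Tracy-Widom limit for the product of two tridiagonal $\beta$-Laguerre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of Gelbaum's theorem that the largest eigenvalue of the product of two independent $n\times n$ tridiagonal $\beta$-Laguerre matrices has Tracy-Widom fluctuations with a modified parameter. An elementary inequality for almost commuting matrices replaces the product by a sum, to which the convergence theorem of Ram\'irez, Rider and Vir\'ag applies as it stands. The proof allows any Laguerre parameters $p,q\geq n$ along which the modified parameter converges. We also correct the constants in the original statement.
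\end{abstract}
\maketitle

\section{Introduction}
A product of two nonnegative definite random matrices has real eigenvalues, and one may ask how the largest of them fluctuates. The product is usually not symmetric, however, so the variational methods that work for a single matrix do not apply to it directly. The aim of this paper is to show that for the tridiagonal $\beta$-Laguerre matrices this obstacle can be removed by a few lines of linear algebra.

For $\beta>0$ and real $\kappa\geq n$, the $\beta$-Laguerre ensemble is the law on $(0,\infty)^n$ with density proportional to
\begin{equation}\label{density}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{k=1}^n\lambda_k^{\frac\beta2(\kappa-n+1)-1}e^{-\frac\beta2\lambda_k}.
\end{equation}
In \cite{DE} Dumitriu and Edelman realized it as the eigenvalue law of a tridiagonal matrix $X_n^\kappa$, which we recall in section 2.1. In \cite{RRV} Ram\'irez, Rider and Vir\'ag proved a general limit theorem for symmetric tridiagonal matrices. They deduced that the largest eigenvalue of $X_n^\kappa$, centered at
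\[\mu_{n,\kappa}=(\sqrt n+\sqrt\kappa)^2\]
and rescaled, converges to the Tracy-Widom law $TW_\beta$. Then in \cite{G} Gelbaum treated the product of two independent such matrices, with parameters of order $n$, and found a Tracy-Widom limit whose parameter is no longer $\beta$. To state the result, put
\[
\alpha=\frac{\sqrt{np}}{\mu_{n,p}}+\frac{\sqrt{nq}}{\mu_{n,q}},\qquad
\gamma=\frac1{\sqrt{np}}+\frac1{\sqrt{nq}},\qquad
\nu=\frac1{\mu_{n,p}}+\frac1{\mu_{n,q}},
\]
and
\begin{equation}\label{constants}
\mu_n=\mu_{n,p}\,\mu_{n,q},\qquad \sigma_n=\mu_n\,\alpha^{1/3}\gamma^{2/3},\qquad C_n=\frac{\alpha\gamma}{\nu}.
\end{equation}

\begin{thm}\label{main}
Fix $\beta>0$. Let $p=p_n$ and $q=q_n$ satisfy $n\leq p\leq q$, and suppose that $C=\lim C_n$ exists. Let $X_n^p$ and $X_n^q$ be independent tridiagonal $\beta$-Laguerre matrices, and let $\lambda_{n,0}$ be the largest eigenvalue of $X_n^pX_n^q$. Then
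\[\frac{\lambda_{n,0}-\mu_n}{\sigma_n}\stackrel{d}{\to}TW_{\beta_0},\qquad \beta_0=C\beta.\]
\end{thm}

One always has $1<C_n\leq2$, with $C_n=2$ when $p=q$. Theorem \ref{main} is Theorem 1.1 of \cite{G} without the hypothesis $p,q=O(n)$. The constants \eqref{constants} are the ones defined in the course of the proof in \cite{G}. The explicit formulas printed there contain algebraic slips and cannot be taken literally; we give the corrections in section 3.

In \cite{G} the centered product is expanded as a weighted sum of the two centered factors plus a cross term. The sum determines the limit, an idea that we keep. Because of the cross term, the theorem of \cite{RRV} is not available there, and its proof (weak convergence of operators, a coercivity estimate, compactness of eigenvectors) is carried out again for a nonsymmetric five-diagonal matrix. We avoid all of this. The matrix arithmetic-geometric mean inequality of Bhatia and Kittaneh \cite{BK} bounds the largest eigenvalue of a product in terms of that of the sum, and we show by Cauchy-Schwarz that at the top of the spectrum the bound is nearly attained if the factors almost commute. A crude estimate on the commutator is enough. The sum is symmetric and tridiagonal, so we need only check the hypotheses of the theorem of \cite{RRV}, and nothing from its proof is used.

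Section 2 contains the setup and the proof of Theorem \ref{main}. In section 3 we compare the constants with those of \cite{G} and comment on the matrix inequality.

\section{Proof of Theorem \ref{main}}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_j$ is the $L^j$ norm of a random variable. The letter $K$ denotes positive constants that may change from line to line and do not depend on $n,p,q,\kappa$ or the matrix index $k$. We write $Z_n=O_P(c_n)$ if $Z_n/c_n$ is tight, and $Z_n=o_P(c_n)$ if $Z_n/c_n\to0$ in probability.

\subsection{The tridiagonal model}
For $s\geq0$ let $\xi_s\geq0$ be such that $\beta\xi_s^2$ is chi-square with $\beta s$ degrees of freedom. Thus $\E\xi_s^2=s$ and $\xi_0=0$. Take independent variables
\[a_k\sim\xi_{\kappa-k}\quad(0\leq k\leq n),\qquad b_k\sim\xi_{n-k}\quad(1\leq k\leq n),\]
and let $L$ be the lower bidiagonal matrix with diagonal $a_0,\dots,a_{n-1}$ and subdiagonal $b_1,\dots,b_{n-1}$. The matrix of \cite{DE}, normalized to have eigenvalue density \eqref{density}, is $X_n^\kappa=L^TL$. It is nonnegative definite and tridiagonal, with
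\[(X_n^\kappa)_{k,k}=a_{k-1}^2+b_k^2,\qquad (X_n^\kappa)_{k,k+1}=a_kb_k.\]

We use two standard facts:
\begin{equation}\label{chi}
\sup_{s\geq0}\|\xi_s-\sqrt s\|_{16}<\infty,\qquad \lim_{s\to\infty}\Var\xi_s=\frac1{2\beta}.
\end{equation}
The first is clear for $s\leq1$. For $s\geq1$ it follows from $|\xi_s-\sqrt s|\leq|\xi_s^2-s|/\sqrt s$, since the cumulants of the gamma variable $\xi_s^2$ are proportional to $s$. The second follows from the first, the central limit theorem for $\xi_s^2$ (whose variance is $2s/\beta$) and the delta method. By \eqref{chi} and H\"older's inequality,
\begin{equation}\label{entries}
\|a_k^2-(\kappa-k)\|_8,\quad\|b_k^2-(n-k)\|_8,\quad\big\|a_kb_k-\sqrt{(\kappa-k)(n-k)}\big\|_8\ \leq\ K\sqrt\kappa.
\end{equation}

\subsection{The convergence theorem from \cite{RRV}}
Let $\mathcal B$ be a standard Brownian motion. By definition, $TW_\beta$ is the law of the negative of the lowest eigenvalue of
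\[-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}\mathcal B'(x)\]
on $[0,\infty)$ with a Dirichlet condition at $0$.

Let $m=m_n\to\infty$ with $m=o(n)$. Let $W=W_n$ be a random symmetric tridiagonal $n\times n$ matrix with
\begin{equation}\label{form}
W_{k,k}=2+d_{1,k},\qquad W_{k,k+1}=-1+\tfrac12d_{2,k},
\end{equation}
where $d_{i,k}$ is integrable for $i=1,2$ and $1\leq k\leq n$. For $x\geq0$ set
\[y_i(x)=m\sum_{1\leq k\leq\min(mx,n)}d_{i,k},\qquad w_i(x)=y_i(x)-\E y_i(x).\]

\begin{thm}[{\cite[Theorem 5.1]{RRV}}]\label{rrv}
Let $\beta_0>0$, and suppose the following.
\begin{enumerate}
\item[(i)] For $1\leq k\leq n$ we have $\E d_{1,k}\geq0$, $0\leq\E d_{2,k}\leq2$, and
\[K^{-1}k/m^3\leq\E(d_{1,k}+d_{2,k})\leq Kk/m^3.\]
\item[(ii)] There is a tight sequence $R_n$ such that $|w_i(x)-w_i(x')|^2\leq R_n(1+x)^{3/4}$ for $i=1,2$ and all $x,x'\geq0$ with $|x-x'|\leq1$.
\item[(iii)] In the Skorokhod space $D[0,\infty)$, the processes $y_1$ and $y_2$ are tight, and $y_1+y_2$ converges in law to $x^2/2+(2/\sqrt{\beta_0})\mathcal B(x)$.
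\end{enumerate}
Then $-m^2\lambda_{\min}(W)\stackrel d\to TW_{\beta_0}$.
\end{thm}

In the notation of \cite{RRV} this is the special case $H_n=m^2W$, $\eta_{n,i,k}=m^2\E d_{i,k}$, $\bar\eta(x)=1+x$ and $\zeta(x)=(1+x)^{1/4}$. Condition (iii) is Assumption 1 of that paper, and (i) and (ii) give Assumption 2.

\subsection{Outline of the proof}
For $\kappa=p,q$ define
\[W^\kappa=\frac{\mu_{n,\kappa}I-X_n^\kappa}{\sqrt{n\kappa}},\qquad
\alpha_\kappa=\frac{\sqrt{n\kappa}}{\mu_{n,\kappa}},\qquad
g_\kappa=\frac{\mu_{n,\kappa}}{n\kappa}=\Big(\frac1{\sqrt n}+\frac1{\sqrt\kappa}\Big)^2\in\Big[\frac1n,\frac4n\Big].\]
Objects labeled $p$ and $q$ are understood to be independent even when $p=q$. We normalize the factors as
\begin{equation}\label{PQ}
P=\frac{X_n^p}{\mu_{n,p}}=I-\alpha_pW^p,\qquad Q=\frac{X_n^q}{\mu_{n,q}}=I-\alpha_qW^q,
\end{equation}
and put $\eps=\sigma_n/\mu_n=\alpha^{1/3}\gamma^{2/3}$. Since $\alpha\asymp\sqrt{n/p}$ and $\gamma\asymp1/\sqrt{np}$,
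\begin{equation}\label{eps}
\eps\asymp\alpha n^{-2/3}\asymp n^{-1/6}p^{-1/2}\to0.
\end{equation}
Theorem \ref{main} asserts that $(\lambda_{\max}(PQ)-1)/\eps\stackrel d\to TW_{\beta_0}$. We will show that
\[\sqrt{\lambda_{\max}(PQ)}=\tfrac12\|P+Q\|+o_P(\eps).\]
Lemma \ref{amgm} bounds the error here in terms of the commutator of $P$ and $Q$, Lemma \ref{comm} bounds the commutator, and Lemma \ref{sum} gives the limit law of $\|P+Q\|$.

\subsection{Convergence}
The first lemma is deterministic and is the main step.

\begin{lem}\label{amgm}
Let $P$ and $Q$ be any real symmetric matrices with $0\leq P\leq I$ and $0\leq Q\leq I$. Put $\theta=2-\|P+Q\|$ and $\delta=\|PQ-QP\|$. Then
\[0\leq\tfrac12\|P+Q\|-\sqrt{\lambda_{\max}(PQ)}\leq2\big(\theta(\theta+\delta)\big)^{2/3}.\]
\end{lem}

\begin{proof}
The matrices $PQ$ and $Q^{1/2}PQ^{1/2}$ have the same eigenvalues, so
\begin{equation}\label{var}
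\sqrt{\lambda_{\max}(PQ)}=\|P^{1/2}Q^{1/2}\|=\max_{\|x\|=\|y\|=1}\ip{P^{1/2}x}{Q^{1/2}y}.
\end{equation}
The left inequality is a case of \cite{BK}, and has a one-line proof. The block matrix $M=(P^{1/2}\ \ Q^{1/2})$ satisfies $MM^T=P+Q$, so for unit vectors $x,y$,
\[4\ip{P^{1/2}x}{Q^{1/2}y}\leq\|P^{1/2}x+Q^{1/2}y\|^2\leq2\|M\|^2=2\|P+Q\|.\]

For the right inequality let $A=I-P$ and $B=I-Q$, so that $0\leq A,B\leq I$. Choose a unit vector $v$ with $(A+B)v=\theta v$, and put $u=Av$. Then
\[\|(A+B)u\|=\|\theta Av+(BA-AB)v\|\leq\theta+\delta.\]
By Cauchy-Schwarz for the nonnegative form $\ip{A\,\cdot}{\cdot}$, and since $A\leq A+B$,
\[\|u\|^4=\ip{Av}{u}^2\leq\ip{Av}{v}\ip{Au}{u}\leq\theta\,\ip{(A+B)u}{u}\leq\theta(\theta+\delta)\|u\|.\]
Thus $\|Av\|\leq\tau$, where $\tau=(\theta(\theta+\delta))^{1/3}$. By symmetry $\|Bv\|\leq\tau$. Since $0\leq1-\sqrt s\leq1-s$ on $[0,1]$, the spectral theorem gives
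\[\|P^{1/2}v-Q^{1/2}v\|\leq\|(I-P^{1/2})v\|+\|(I-Q^{1/2})v\|\leq\|Av\|+\|Bv\|\leq2\tau.\]
Taking $x=y=v$ in \eqref{var}, we obtain
\[\sqrt{\lambda_{\max}(PQ)}\geq\tfrac12\ip{(P+Q)v}{v}-\tfrac12\|P^{1/2}v-Q^{1/2}v\|^2\geq\tfrac12\|P+Q\|-2\tau^2.\qedhere\]
\end{proof}

For the rest of this section $P$ and $Q$ are the matrices \eqref{PQ}.

\begin{lem}\label{comm}
We have $\|PQ-QP\|=o_P(\eps^{1/2})$.
\end{lem}

\begin{proof}
Write $P_k=P_{k,k}$ and $P'_k=P_{k,k+1}$, and likewise for $Q$. The matrix $D=PQ-QP$ is antisymmetric, and its only nonzero entries above the diagonal are
\begin{align*}
D_{k,k+1}&=P'_k(Q_{k+1}-Q_k)-Q'_k(P_{k+1}-P_k),\\
D_{k,k+2}&=P'_k(Q'_{k+1}-Q'_k)-Q'_k(P'_{k+1}-P'_k).
\end{align*}
The three centering constants in \eqref{entries} are at most $\kappa$, and they change by at most $2\sqrt\kappa$ when $k$ increases by one. So in $L^8$ the entries of $P$ and $Q$ are bounded by $K$, and the differences in parentheses are bounded by $Kp^{-1/2}$. As $P$ and $Q$ are independent, $\E|D_{k,l}|^8\leq Kp^{-4}$. Each row and column of $D$ has at most four nonzero entries, whence
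\[\|D\|\leq4\max_{k,l}|D_{k,l}|=O_P(n^{1/8}p^{-1/2}).\]
By \eqref{eps}, $n^{1/8}p^{-1/2}\eps^{-1/2}\leq Kn^{5/24}p^{-1/4}\leq Kn^{-1/24}$.
\end{proof}

The last lemma is a routine application of Theorem \ref{rrv}. It follows the treatment of a single matrix in \cite[section 6]{RRV}, and the addition of the two independent noises is as in \cite[section 2.4]{G}. We include the details.

\begin{lem}\label{sum}
Let $t=t_n\in[0,1]$ be deterministic, and put
\[W=tW^p+(1-t)W^q,\qquad g=tg_p+(1-t)g_q,\qquad h=t^2g_p+(1-t)^2g_q.\]
If $g/h\to c\in(0,\infty)$, then $-g^{-2/3}\lambda_{\min}(W)\stackrel d\to TW_{c\beta}$.
\end{lem}

\begin{proof}
Take $m=g^{-1/3}$, so that $n/4\leq m^3\leq n$. The matrix $W^\kappa$ has the form \eqref{form} with
\[d^\kappa_{1,k}=\frac{n+\kappa-a_{k-1}^2-b_k^2}{\sqrt{n\kappa}},\qquad d^\kappa_{2,k}=2-\frac{2a_kb_k}{\sqrt{n\kappa}},\]
and $W$ has this form with $d_{i,k}=td^p_{i,k}+(1-t)d^q_{i,k}$.

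\emph{Condition (i).} Let $u=(k+\Var a_k)/\kappa$ and $u'=(k+\Var b_k)/n$. Then $(\E a_k)^2=\kappa(1-u)$ and $(\E b_k)^2=n(1-u')$, so $u,u'\in[0,1]$ and
\[\E d^\kappa_{1,k}=\frac{2k-1}{\sqrt{n\kappa}},\qquad \E d^\kappa_{2,k}=u+u'+\big(\sqrt{1-u}-\sqrt{1-u'}\big)^2.\]
Both means are nonnegative, and clearly $d^\kappa_{2,k}\leq2$. The last square is at most $\max(u,u')^2$, and the variances are bounded by \eqref{chi}. Averaging over the two matrices, we get
\begin{equation}\label{mean}
\frac kn\leq\E(d_{1,k}+d_{2,k})=gk+O\Big(\frac1n+\frac{k^2}{n^2}\Big)\leq\frac{Kk}n,
\end{equation}
which proves (i).

\emph{Condition (ii).} For fixed $i$ the steps $m(d_{i,k}-\E d_{i,k})$ of $w_i$ are independent and centered. By \eqref{entries} their $L^4$ norms are at most $Kmn^{-1/2}\leq Km^{-1/2}$. Expanding the fourth power gives
\begin{equation}\label{fourth}
\E|w_i(k/m)-w_i(l/m)|^4\leq K|k-l|^2/m^2
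\end{equation}
for all integers $k,l\geq0$. Let $M_j=\max_i\sup_{j\leq x\leq j+2}|w_i(x)-w_i(j)|$. Doob's inequality yields $\E M_j^4\leq K$, so $S_n=\sum_{j\geq0}(1+j)^{-3/2}M_j^4$ has bounded mean. Since $M_j^2\leq S_n^{1/2}(1+j)^{3/4}$, taking $j=\lfloor\min(x,x')\rfloor$ proves (ii) with $R_n=4S_n^{1/2}$.

\emph{Condition (iii).} Fix $T$, on which the constants may now depend, and consider $x\leq T$ and $k\leq Tm$. The maximum of $O(m)$ variables of $L^4$ norm $O(m^{-1/2})$ has fourth moment $O(1/m)$. Hence the largest step of $w_i$ is $o_P(1)$. With \eqref{fourth} and Kolmogorov's criterion for the linear interpolation, this shows that $w_i$ is tight. So is $y_i$, because by (i) the steps of $\E y_i$ are $O(1/m)$. Moreover \eqref{mean} gives $\E(y_1+y_2)(x)=x^2/2+O(1/m)$.

It remains to find the limit of $w_1+w_2$. Write
\[d^\kappa_{1,k}+d^\kappa_{2,k}=z_k^\kappa+\frac{a_k^2-a_{k-1}^2}{\sqrt{n\kappa}},\qquad z^\kappa_k=\frac{\mu_{n,\kappa}-(a_k+b_k)^2}{\sqrt{n\kappa}}.\]
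The second term telescopes. Up to the weight $t$ or $1-t$, it contributes to $(w_1+w_2)(k/m)$ the centered version of $m(a_k^2-a_0^2)/\sqrt{n\kappa}$. This has $L^4$ norm $O(m^{-1/2})$, so its maximum over $k$ is again $o_P(1)$.

The $z_k^\kappa$ are independent. Write $a_k+b_k=s+U$ with $s=\sqrt{\kappa-k}+\sqrt{n-k}$. By \eqref{chi} we have $\|U\|_4\leq K$ and $\Var U\to1/\beta$, while $s^2/\mu_{n,\kappa}\to1$, uniformly in $k\leq Tm$. Therefore
\[\Var z_k^\kappa=\frac{4s^2\Var U+O(s)}{n\kappa}=\Big(\frac4\beta+o(1)\Big)g_\kappa.\]
So the independent variables $m(tz_k^p+(1-t)z_k^q)$ have variances
\[\Big(\frac4\beta+o(1)\Big)m^2h=\Big(\frac4{c\beta}+o(1)\Big)\frac1m,\]
and by \eqref{entries} their fourth central moments are $O(m^{-2})$. Donsker's theorem for triangular arrays now shows that $w_1+w_2$ converges in law to $(2/\sqrt{c\beta})\mathcal B$. This proves (iii), and Theorem \ref{rrv} applies.
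\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First take $t=\alpha_p/\alpha$ in Lemma \ref{sum}. As $\alpha=\alpha_p+\alpha_q$, we have $P+Q=2I-\alpha W$. From $\alpha_\kappa g_\kappa=1/\sqrt{n\kappa}$ and $\alpha_\kappa^2g_\kappa=1/\mu_{n,\kappa}$ we get $g=\gamma/\alpha$ and $h=\nu/\alpha^2$. Thus $g/h=C_n$ and $\alpha g^{2/3}=\eps$, and so
\[\|P+Q\|=2+\eps Z_n,\qquad Z_n\stackrel d\to TW_{C\beta}.\]
Next take $t=1$ and $t=0$, for which $g/h=1$. Together with \eqref{PQ} and \eqref{eps} this gives
\[\rho:=\max(\|P\|,\|Q\|)=1+O_P(\eps).\]

Now apply Lemma \ref{amgm} to $P/\rho$ and $Q/\rho$. For this pair $\theta=2-\|P+Q\|/\rho=O_P(\eps)$, and $\delta=o_P(\eps^{1/2})$ by Lemma \ref{comm}. Hence $(\theta(\theta+\delta))^{2/3}=o_P(\eps)$, and after multiplying by $\rho$ we find
\[\sqrt{\lambda_{\max}(PQ)}=1+\tfrac12\eps Z_n+o_P(\eps).\]
Squaring gives
\[\frac{\lambda_{n,0}-\mu_n}{\sigma_n}=\frac{\lambda_{\max}(PQ)-1}{\eps}=Z_n+o_P(1)\stackrel d\to TW_{C\beta}.\qedhere\]
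\end{proof}

\section{Some remarks}
We begin with the constants. Expanding \eqref{constants} gives
\begin{equation}\label{Cn}
C_n=1+\frac{p\,\mu_{n,q}+q\,\mu_{n,p}}{\sqrt{pq}\,(\mu_{n,p}+\mu_{n,q})}
=2-\frac{\sqrt q-\sqrt p}{\mu_{n,p}+\mu_{n,q}}\Big(\frac{\mu_{n,q}}{\sqrt q}-\frac{\mu_{n,p}}{\sqrt p}\Big).
\end{equation}
Since $\mu_{n,\kappa}/\sqrt\kappa$ increases in $\kappa\geq n$, it follows that $1<C_n\leq2$.

To compare with \cite{G} we borrow its notation, in which $m_{n,\kappa}=g_\kappa^{-1/3}$ and $\sigma_{n,\kappa}=\sqrt{n\kappa}/m_{n,\kappa}^2$. The scale $m_n$ and the weights $a_n,b_n$ defined in \cite[section 2.3]{G} (unrelated to our matrix entries) simplify to
\[m_n^3=\frac\alpha\gamma,\qquad (a_n,b_n)=\frac{\mu_n}{m_n^2\,\sigma_{n,p}^2\sigma_{n,q}^2}\,(\alpha_p,\alpha_q).\]
The proof in \cite{G} divides $\mu_nI-X_n^pX_n^q$ by $\sigma_{n,p}^2\sigma_{n,q}^2$ and then by $c_n=a_n+b_n$, and $c_n\sigma_{n,p}^2\sigma_{n,q}^2$ is exactly our $\sigma_n$. Likewise the defining expression in \cite[(2.8)]{G},
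\[\Big(\frac{m_n^3}{m_{n,p}^3}\frac{a_n^2}{c_n^2}+\frac{m_n^3}{m_{n,q}^3}\frac{b_n^2}{c_n^2}\Big)^{-1},\]
is exactly our $C_n$. Three of the printed formulas need correction.
\begin{enumerate}
\item The statement of \cite[Theorem 1.1]{G} has the scale $c_n\sigma_{n,p}\sigma_{n,q}$, without the squares. For $p,q=O(n)$ this is of order $n^{2/3}$, whereas the fluctuations are of order $n^{4/3}$.
\item The closed form given for $c_n=a_n+b_n$ in \cite[(2.7)]{G} is equal to $c_n^3$.
\item The closed form in \cite[(2.8)]{G} has $p\,\mu_{n,p}+q\,\mu_{n,q}$ where \eqref{Cn} has $p\,\mu_{n,q}+q\,\mu_{n,p}$. For $p=n$ and $q=4n$ it gives $66/26$, while the defining expression gives $51/26$.
\end{enumerate}

Finally, some control of the commutator is needed in Lemma \ref{amgm}. A known bound in the same direction is
\[\|P+Q\|\leq\max(\|P\|,\|Q\|)+\|P^{1/2}Q^{1/2}\|,\]
which refines an inequality of Davidson and Power (see \cite{K} and the references there). It bounds the difference in Lemma \ref{amgm} by $\theta/2$, and this value is attained by any two orthogonal projections of rank one. In our setting $\theta/2$ is as large as the fluctuations being measured. Lemma \ref{amgm} improves the error to $o(\theta)$ as soon as $\theta\to0$ and $\delta=o(\theta^{1/2})$, and it does so without using tridiagonality, independence, or any information about the shape of the eigenvectors.

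\end{document}
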